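# When Does Multi-Agent Coverage Control Need the Doubling Trick?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Ma and Li obtain $\widetilde O(\sqrt T)$ regret for multi-agent coverage, travel included, by replanning only when a sample count doubles. Their baseline, MacOpt-SP, replans on every arrival and comes with no guarantee. We determine when it works. Let $\lambda$ be the smallest eigenvalue of the prior covariance, in units of the noise variance. For any graph, footprints and number of agents, MacOpt-SP relocates $\widetilde O(1+1/\lambda)$ times in expectation. The dependence on $\lambda$ is sharp: on a seven-vertex tree it relocates $\Omega(\min\{T,1/\lambda\})$ times, and a singular prior gives linear regret. For one agent covering only its own vertex, where the method is GP-UCB, we prove a movement bound free of $\lambda$. With the squared exponential kernel, the squared jump lengths sum to $\widetilde O(\sqrt T)$, and the grid size enters only logarithmically.

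**Keywords:** Multi-agent coverage control, Gaussian processes, GP-UCB, switching cost

## 1. Introduction

In multi-agent coverage control, mobile agents position themselves so that their sensing footprints cover as much reward as possible. When the reward map is unknown, it is often modeled as a Gaussian process (GP) and learned from noisy probes. The algorithm MacOpt of Prajapat et al. (2022) does this by covering an upper confidence bound (UCB) of the map. Its guarantee ignores the reward lost in transit.

Zhang, Ma and Li (2024) count that loss. Their algorithm MAC-DT keeps its destinations until some vertex doubles its sample count, so it relocates $O(|V|\log T)$ times. Their experiments compare it with MacOpt-SP, which differs in one line: an episode ends when the agents arrive. The doubling trick is central to their proof, but they do not ask whether the algorithm needs it. *Without it, do the agents keep shuttling between nearly equal configurations?*

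**Our contribution.** The answer depends on the conditioning of the prior.

1. With the exact or the greedy oracle, MacOpt-SP relocates $\widetilde O(1+1/\lambda)$ times (Theorem 1). For every nonsingular prior its transient cost is therefore polylogarithmic in $T$, like that of MAC-DT. Counting suboptimal episodes in the usual way gives only $\widetilde O(\sqrt T)$.
2. The factor $1/\lambda$ is necessary, and at $\lambda=0$ the regret can be linear (Theorem 2). So the doubling trick cannot be dropped at the level of generality of Zhang, Ma and Li.
3. For one agent with a point footprint, movement is controlled by the information gain, with no dependence on $\lambda$ (Theorem 3 and Corollary 4).

To our knowledge, these are the first guarantees for MacOpt-SP, and the third is the first gap-free movement bound for unmodified noisy GP-UCB with correlated kernels.

**Other related works.** Existing guarantees on switching or travel build a schedule into the algorithm. Examples are blocks (Agrawal et al., 1988), doubling rules (Abbasi-Yadkori et al., 2011; Zhang, Johansson and Li, 2023; Paschalidis et al., 2024), repeated evaluations (Calandriello et al., 2022), and tours through batches (Chen and Al Kontar, 2024).

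The idea that noise makes a leader change rarely is older. Devroye et al. (2013) add independent random walks to experts for this purpose, and Boone (2023) shows that UCB plays a suboptimal arm in bursts. In coverage, however, rewards are correlated, and the agents may probe vertices unrelated to the comparison that decides their next move. The noise can then cancel completely. We also use a discrete form of Tanaka's formula, and the isolation arguments of Mulmuley et al. (1987), Beier and Vöcking (2006), and Röglin and Teng (2009).

## 2. Problem Setup and Preliminaries

### 2.1 Multi-agent Coverage Control

We use the model of Zhang, Ma and Li. There are $N$ agents on a strongly connected directed graph with self-loops, vertex set $V$, $|V|\ge2$, and diameter $D$. Agent $i$ at $v$ covers a nonempty footprint $s_i(v)\subseteq V$ of size at most $K$. A configuration $x\in V^N$ covers $S(x)=\bigcup_i s_i(x^i)$.

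At each step, every agent moves along an edge and probes one vertex $v$ of its new footprint. It observes $w(v)+\xi$, with independent Gaussian noise $\xi$. We scale rewards so that **the noise variance is one**. Write $w(S)=\sum_{v\in S}w(v)$, and let $S_t$ be the set covered at step $t$. The $\alpha$-approximated regret is
$$R^\alpha=\alpha T\max_x w(S(x))-\sum_{t\le T}w(S_t),\qquad R=R^1 .$$

### 2.2 Gaussian Processes

The prior is $\mathcal{GP}(\mu,\kappa)$, and $\bar\kappa=\max_v\kappa(v,v)$. After episode $e$, the posterior has mean $\mu_e$, covariance $\kappa_e$ and standard deviation $\sigma_e$. The maximal information gain over lists $P$ of $NT$ probes, repetitions allowed, is
$$\gamma=\max_P\tfrac12\log\det(I+\kappa(P,P))\le\tfrac{|V|}2\log(1+NT\bar\kappa).$$

Fix a nondecreasing sequence $\beta_e\ge1$ and put $\beta=\beta_{T+1}$. The *clean event* $\mathcal E$ is that for all $e$,
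$$|w(v)-\mu_{e-1}(v)|\le\beta_e\sigma_{e-1}(v)\quad\text{for all }v. \tag{1}$$
If $w$ is drawn from the prior and
$$\beta_e=\sqrt{2\log(|V|\pi^2e^2/6\delta)}, \tag{2}$$
then $\Pr(\mathcal E)\ge1-\delta$ (Srinivas et al., 2010, Lemma 5.1). Here and below, $e$ is always an episode index.

We write $\mathbb E_w$ for expectation over the noise with $w$ fixed. The notation $a\lesssim b$ means $a\le Cb$, where $C$ is a universal polynomial in $|V|$, $N$, $\bar\kappa$ and $\log(2T/\delta)$. It never hides a dependence on $\lambda$ or $w$.

## 3. Algorithm Design

We analyze the baseline without modification.

> **Algorithm 1: MacOpt-SP.** For $e=1,2,\dots$:
> 1. Compute $u_e=\mu_{e-1}+\beta_e\sigma_{e-1}$ and the destination $x_e=\texttt{Oracle}(u_e)$.
> 2. Each agent follows a shortest path to its destination and waits there.
> 3. At each step, each agent probes a maximizer of $\sigma_{e-1}$ in its footprint.
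> 4. When all agents have arrived, and at least one step has passed, update the posterior.

**Oracles.** The *exact oracle* maximizes $u(S(x))$. The *greedy oracle* places agents in order, with $x^i$ maximizing $u(s_i(v)\setminus U_i)$, where $U_i=\bigcup_{j<i}s_j(x^j)$.

**Ties.** Ties between different sets are broken lexicographically. Ties between choices that give the same set are broken by a fixed order. A shortest path is a fixed function of its endpoints.

**Relocations.** An episode has at most $ND$ probes, whose locations are determined when it starts. Let $M$ be the number of episodes completed by time $T$. The number of relocations is
$$J=\#\{e\le M:x_{e+1}\ne x_e\}.$$

## 4. Main Result

**Theorem 1.** *Let $w\sim\mathcal{GP}(\mu,\kappa)$ with $\kappa\succeq\lambda I$ and $\lambda>0$, and choose $\beta_e$ by (2). With the exact oracle,*
$$\mathbb E[J\mathbf 1_{\mathcal E}]\lesssim 1+1/\lambda .$$
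*With the greedy oracle, the same holds with an extra factor $16^K$.*

Since $J\le T$, the indicator can be dropped when $\delta\le1/T$.

**Theorem 2.** *Let $0\le\lambda\le1/6$ and $T'=\min\{T,\lfloor1/(3\lambda)\rfloor\}$, with $T'=T$ if $\lambda=0$. There is an instance with one agent, 1-hop footprints on a seven-vertex tree, $\mu\equiv40$, $\bar\kappa=1$ and $\kappa\succeq\lambda I$, with the following property. For any positive $\beta_e$, with probability at least $0.98$,*
$$J\ge\lfloor T'/2\rfloor\qquad\text{and}\qquad R\ge5T'.$$

**Remark 1.** For bounded graph size, team size and prior variance, the worst expected number of relocations is thus $\widetilde\Theta(\min\{T,1+1/\lambda\})$. MAC-DT relocates $O(|V|\log T)$ times for every prior. Up to the factors hidden in $\lesssim$, what the doubling trick removes is the term $1/\lambda$.

Smooth kernels on fine grids have tiny $\lambda$. The next result shows that this is harmless for one agent with a point footprint. Define
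$$d_e(x,y)^2=\kappa_e(x,x)-2\kappa_e(x,y)+\kappa_e(y,y),\qquad \rho_e=\max\{\sigma_e(x_e),\sigma_e(x_{e+1})\}.$$

**Theorem 3.** *Let $N=1$, $s_1(v)=\{v\}$ and $\underline\kappa=\min_v\kappa(v,v)>0$. The kernel may be singular. Put $\epsilon_0^2=\underline\kappa/(1+\bar\kappa T)$ and $\ell=1+\log(T+\bar\kappa/\epsilon_0^2)$. For every fixed $w$ and every nondecreasing $\beta_e\ge1$,*
$$\mathbb E_w\Big[\mathbf 1_{\mathcal E}\sum_{e\le M}\frac{d_e(x_e,x_{e+1})^2}{\rho_e^2}\Big]\le\Gamma:=C\ell^{3/2}\beta(1+\gamma)\sqrt{\frac{1+\bar\kappa T}{\underline\kappa}},$$
*where $C$ is an absolute constant.*

**Corollary 4.** *In the setting of Theorem 3, the following bounds hold after multiplying the left side by $\mathbf 1_{\mathcal E}$ and taking $\mathbb E_w$.*

*(a) For every kernel, $\sum_{e\le M}d_0(x_e,x_{e+1})\le2\sqrt{(1+\bar\kappa T)(1+\bar\kappa)(1+\gamma)\Gamma}$.*

*(b) For $V\subset[0,1]^d$ and a squared exponential or Matérn kernel, $\sum_{e\le M}|x_{e+1}-x_e|^2\le C'\ell\,\Gamma$. Here $C'$ depends only on $d$ and the kernel.*

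*(c) Suppose also that the graph is a regular grid on $[0,1]^d$, the kernel is squared exponential, $\beta_e$ is given by (2), and $w$ is $\Lambda$-Lipschitz. Then $R=\widetilde O((1+\Lambda)D\sqrt T)$.*

**Remark 2.** On a complete graph the algorithm in Theorem 3 is exactly GP-UCB. It never switches between vertices with $d_0(x,y)=0$, because their indices differ by a constant. So on a fixed graph, part (a) gives $\widetilde O(T^{3/4})$ relocations even for singular priors. The failure in Theorem 2 therefore needs footprints larger than a point.

### 4.1 Proof Sketches

**Regret decomposition.** Work on $\mathcal E$, and suppose the oracle is $\alpha$-approximate on its inputs. The last step of episode $e$ costs at most $2\beta NK\max_{S(x_e)}\sigma_{e-1}$. This maximum is attained at a probed vertex, so by (6) below its squares sum to at most $2(1+\bar\kappa)\gamma$. There are at most $D(J+1)$ other steps. Hence
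$$R^\alpha\le\underbrace{2\beta NK\sqrt{2(1+\bar\kappa)\gamma T}}_{\text{price of optimism}}+\underbrace{2NKD\big(\|\mu\|_\infty+\beta\sqrt{\bar\kappa}\big)(J+1)}_{\text{destination switch}} .$$
Theorem 1 makes the second term polylogarithmic in $T$ for every nonsingular prior.

**Bound the drift.** Call episode $e\le M$ *live* if (1) holds at indices $1,\dots,e$. Given $w$, this is known when the episode starts. Let $\tau$ be the number of $e\le M$ for which (1) holds at indices $1,\dots,e+1$. Live episodes satisfy $e\le\tau+1$, and $\tau=M$ on $\mathcal E$.

**Lemma 5.** *Let $c_e\in\mathbb R^V$ be determined by $w$ and the first $e-1$ episodes, with $\sum_v|c_e(v)|\sigma_{e-1}(v)\le\epsilon$. Then*
$$\mathbb E_w\Big|\sum_{e\le\tau}\langle c_e,u_{e+1}-u_e\rangle\Big|\le7\beta(1+\gamma)\epsilon .$$

When noise reverses a comparison, it typically overshoots the tie. Overshoots raise a convex potential, and Lemma 5 limits how much of that rise can be undone. For coverage, the main task is to show that noise reaches the relevant comparison, and does so while it is nearly tied.

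**Reduce to two configurations.** Give each possible output $x$ of the oracle a set $\mathcal C(x)$ of nonzero *contrasts* in $\{0,\pm1\}^V$. For the exact oracle these are the vectors $\mathbf 1_{S(x)}-\mathbf 1_{S(x')}$. For the greedy oracle they are the vectors $\mathbf 1_{s_i(x^i)\setminus U_i}-\mathbf 1_{s_i(v)\setminus U_i}$. Two properties hold.

- If $x=\texttt{Oracle}(u)$ and $a\in\mathcal C(x)$, then $\langle a,u\rangle\ge0$, and $x$ covers every vertex with $a(v)=1$.
- Distinct outputs $x,x'$ have a *separating contrast* $a\in\mathcal C(x)$ with $-a\in\mathcal C(x')$. For the exact oracle, take $\mathbf 1_{S(x)}-\mathbf 1_{S(x')}$. For the greedy oracle, use the first agent on which they differ.

The *gap* of $x$ is $\max_{a\in\mathcal C(x)}(-\langle a,w\rangle)^+$. Let $A,B$ be the two outputs with the smallest gaps; if there is only one output, then $J=0$. Let $a$ separate them, and put $\Delta=|\langle a,w\rangle|$. Let $\Delta_3$ be the third smallest gap, or $\infty$ if there is none.

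**Lemma 6.** *If $\kappa\succeq\lambda I$ with $\lambda>0$, and $\beta_e$ is given by (2), then for every $w$,*
$$\mathbb E_w[J\mathbf 1_{\mathcal E}]\lesssim1+\frac1\lambda+\min\Big\{\sqrt T,\frac1\Delta\Big\}+\min\Big\{T,\frac1{\Delta_3^2}\Big\}.$$

**Average over the prior.** A three-way near tie costs more than a two-way near tie, but it is correspondingly rarer.

**Lemma 7.** *Let $H=2|V|$ for the exact oracle and $H=N|V|^24^K$ for the greedy oracle. Under a prior with $\kappa\succeq\lambda I$,*
$$\Pr(\Delta\le\epsilon)\le H\epsilon/\sqrt\lambda,\qquad\Pr(\Delta_3\le\epsilon)\le H^2\epsilon^2/\lambda .$$

## 5. A Seven-Vertex Example

This section proves Theorem 2. The tree has a center $v_0$ joined to two hubs $v_1,v_2$, and each hub has two leaves. The agent starts at $v_2$. With one agent, the two oracles coincide.

Put $\eta=3\lambda$. Take independent centered Gaussians $\theta_1,\theta_2$ of variances $1$ and $1/2$, and $\zeta_v$ of variance $\eta$ for each of the five other vertices. Set
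$$w(v_i)=40+\theta_i,\qquad w(v_0)=40+\zeta_{v_0},\qquad w(v)=40-\theta_i/2+\zeta_v\ \text{ for a leaf $v$ of $v_i$}.$$
The linear map from $w-40$ back to $(\theta,\zeta)$ has norm at most $1+1/\sqrt2<\sqrt3$. Hence $\kappa\succeq(\eta/3)I=\lambda I$.

The posterior means $\hat\theta_i$ form a martingale closed by $\theta_i$. By Doob's inequality, they and $\theta_1,\theta_2$ all stay in $(-10,10)$, except with probability $0.015$. A Gaussian tail bound adds the condition $|\zeta_v|<5$ for all $v$, with total failure probability below $0.02$. Work on this event. There $w$ and every $u_e$ are positive.

Suppose only hubs have been probed, and $\theta_i$ has posterior precision $p_i$. The UCB of the footprint at $v_i$ is
$$160+\beta_e\Big(p_i^{-1/2}+2\sqrt{1/(4p_i)+\eta}+\sqrt\eta\Big).$$
**The observations have cancelled.** At the center, the value is
$$120+\hat\theta_1+\hat\theta_2+\beta_e\big(p_1^{-1/2}+p_2^{-1/2}+\sqrt\eta\big),$$
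which is less than the larger hub value. A leaf's footprint is a proper subset of its hub's footprint. So the oracle selects the hub with the smaller precision.

We claim that at the start of episode $e$, the agent is at a hub of precision $e+1$ and the other hub has precision $e$. This holds for $e=1$. In episode $e$ the agent crosses to the other hub in two steps. If $e\eta<3/4$, then $1/e>1/(4e)+\eta$, so both probes go to the destination hub. Its precision becomes $e+2$, which proves the claim for $e+1$.

The condition $e\eta<3/4$ holds for all $e\le T'/2$. Thus $J\ge\lfloor T'/2\rfloor$, and the agent is at $v_0$ at every odd step up to $T'$. Each such step loses at least $40-10-20=10$ relative to $v_1$. Hence $R\ge5T'$. ∎

## 6. Conclusion and Future Works

Replanning on every arrival costs polylogarithmically many relocations for every nonsingular prior, with a multiplier whose worst case is of order $1/\lambda$. The doubling trick protects against priors under which probes change the confidence widths but not the estimated coverage.

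We have not optimized the polynomial factors in Theorem 1, and the factor $16^K$ may be an artifact of a union bound. Lemma 6 gives no sublinear bound for a fixed reward map with three exactly tied configurations. That case remains open for general footprints.

## Appendix

**Notations.** Let $P_e$ be the list of probes in episode $e$, and $\xi_e$ their noise. Put
$$\Sigma_e=\kappa_{e-1}(P_e,P_e),\qquad I_e=\tfrac12\log\det(I+\Sigma_e),\qquad k_e(v)=\kappa_e(P_e,v).$$
The chain rule gives $\sum_{e\le M}I_e\le\gamma$. Since $k_e(v)=(I+\Sigma_e)^{-1}\kappa_{e-1}(P_e,v)$, the GP update gives
$$\mu_e(v)-\mu_{e-1}(v)=\langle k_e(v),\,(w-\mu_{e-1})|_{P_e}+\xi_e\rangle, \tag{3}$$
$$\|k_e(v)\|^2\le\sigma_{e-1}^2(v)-\sigma_e^2(v)\le\|\kappa_{e-1}(P_e,v)\|^2. \tag{4}$$
The probes carry information at most $I_e$ about $w(v)$, so
$$\sigma_e(v)\ge\exp(-I_e)\,\sigma_{e-1}(v). \tag{5}$$
Finally, for $p\in P_e$,
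$$\sigma_{e-1}^2(p)\le(1+\bar\kappa)\log\big(1+\sigma_{e-1}^2(p)\big)\le2(1+\bar\kappa)I_e. \tag{6}$$

### A. Proof of Lemma 5

By (4) and (5), $\sigma_{e-1}-\sigma_e\le I_e\sigma_{e-1}$ and $\|k_e(v)\|\le\sqrt{2I_e}\,\sigma_{e-1}(v)$. Let $e\le\tau$.

If $I_e\le1/2$, then $\operatorname{tr}\Sigma_e\le\exp(2I_e)-1\le4I_e$. By (1), the part of (3) without noise is then at most $\|k_e(v)\|\,\beta\sqrt{\operatorname{tr}\Sigma_e}\le3\beta I_e\sigma_{e-1}(v)$ in absolute value. If $I_e>1/2$, then (1) gives $|\mu_e-\mu_{e-1}|\le2\beta\sigma_{e-1}\le4\beta I_e\sigma_{e-1}$. In both cases,
$$\big|u_{e+1}(v)-u_e(v)-\mathbf 1\{I_e\le\tfrac12\}\langle k_e(v),\xi_e\rangle\big|\le(5\beta I_e+\beta_{e+1}-\beta_e)\,\sigma_{e-1}(v).$$

Multiply by $c_e(v)$ and sum. The error terms total at most $(5\beta\gamma+\beta)\epsilon$. The noise terms, summed over $e\le M$, form a martingale with total conditional variance at most $2\gamma\epsilon^2$. By Doob's inequality, its maximum absolute value has mean at most $2\sqrt{2\gamma}\,\epsilon\le(1+2\gamma)\epsilon$. Adding the two bounds proves the lemma. ∎

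### B. Proof of Lemma 6 and Theorem 1

Put $q=1/\lambda$ and $Q=\kappa^{-1}\preceq qI$. Let $n_e(v)$ count the probes of $v$ in the first $e$ episodes. Then
$$\sigma_e^{-2}(v)=n_e(v)+r_e(v), \tag{7}$$
where $r_e(v)$ is the precision of $w(v)$ given only the probes at other vertices. It is nondecreasing in $e$, and $0<r_e(v)\le Q_{vv}\le q$.

We also have $(Q+\operatorname{diag}n_e)\kappa_e=I$ and $\kappa_eQ^2\kappa_e\preceq q\,\kappa_eQ\kappa_e\preceq q\kappa_e$. Therefore, for all vertices $y,p$,
$$\big|n_e(y)\kappa_e(y,p)-\mathbf 1\{y=p\}\big|=|(Q\kappa_e)_{yp}|\le\sqrt q\,\sigma_e(p). \tag{8}$$

Fix $w$. Let $\mathcal G$ be the event that all noise values up to time $T$ are at most $2\sqrt{\log(2NT)}$ in absolute value. Its complement has probability at most $1/T$, so it contributes at most one to $\mathbb E_wJ$. Steps 1–3 work on $\mathcal E\cap\mathcal G$ and concern episodes $e\le M$.

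**Step 1: Most episodes are regular.** Call $e\ge2$ *regular* if $x_{e-1},x_e\in\{A,B\}$ and $n_{e-1}(p)\ge q$ for every $p\in P_e$. Let $X$ be the number of other, *irregular*, episodes.

For $a'\in\mathcal C(x_e)$, since $u_e\ge w$,
$$-\langle a',w\rangle\le\langle a',u_e-w\rangle\le2\beta NK\max_{S(x_e)}\sigma_{e-1}.$$
So by (7), an episode with $x_e\notin\{A,B\}$ probes a vertex whose count is at most $(2\beta NK/\Delta_3)^2$. There are at most $|V|(1+(2\beta NK/\Delta_3)^2)$ such episodes. At most $|V|(1+q)$ episodes probe a vertex of count below $q$. Hence
$$X\lesssim1+q+\min\{T,\Delta_3^{-2}\}. \tag{9}$$

A *crossing* is a regular episode with $x_e\ne x_{e-1}$. Then $J$ is at most $1+X$ plus the number of crossings. Put
$$Z_e=\langle a,u_e\rangle,\qquad m_e=\min_{v\in\operatorname{supp}a}n_{e-1}(v).$$
At a crossing, $Z_{e-1}Z_e\le0$.

Let $e$ be regular, and let $v$ have $n=n_{e-1}(v)\ge1$. By (8), $|\kappa_{e-1}(v,p)|$ and $|\kappa_e(v,p)|$ are at most $2/n$ for $p\in P_e$. So (3) gives $|\mu_e(v)-\mu_{e-1}(v)|\lesssim1/n$, and (4) gives $\sigma_{e-1}(v)-\sigma_e(v)\le2\sqrt{ND}/n$. Also $\beta_{e+1}-\beta_e\le2/e\le2ND/n$. Thus, for a deterministic $1\le C_1\lesssim1$,
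$$|Z_{e+1}-Z_e|\le C_1/m_e\quad\text{for regular $e$ with }m_e\ge1. \tag{10}$$

**Step 2: Crossings force probes of the contrast.** Fix $y\in\operatorname{supp}a$. Cut the episodes into *blocks*, opening a block at episode 1 and at each regular episode that probes $y$.

Consider a block that opens at $e_0>1$ and contains $j$ irregular episodes. Let $\omega$ be the growth of $r(y)$ during it. By (7), the precision of $y$ grows by at most $ND(j+1)+\omega$ in the block.

Let $F$ be a footprint from which $y$ was probed in episode $e_0$. At the start of $e_0$, the vertex $y$ had the least precision in $F$. Any later regular episode of the block that uses $F$ probes some $z\in F\setminus\{y\}$ whose precision is at most that of $y$. It raises the precision of $z$ by at least one. So the number of such episodes is at most
$$K\big(ND(j+1)+\omega+1\big). \tag{11}$$
For the first block, let $F$ be a footprint of $A$ or $B$ that contains $y$. The precision of $y$ stays at most $NDj+q$ in that block, so (11) holds with $\omega=q$.

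In at least one of the two directions, every crossing uses $F$. Indeed, if $e_0$ is a crossing, all crossings in the same direction follow the same paths. Otherwise $F$ is a footprint of $A$ or $B$, and every crossing into that configuration uses it. Directions alternate between irregular episodes. Hence the block contains $\lesssim1+j+\omega$ crossings.

Call a block *good* if $e_0>1$, episode $e_0-1$ is regular, $j=0$ and $\omega<1$. At most $2X+q$ blocks are not good. Over all blocks, $\sum j\le X$ and $\sum\omega\le2q$. With $L=K(ND+2)$, we obtain:

- The blocks that are not good contain $\lesssim X+q$ crossings in total.
- A good block contains $\lesssim1$ crossings. The first, if there is one, occurs by episode $e_0+L+1$.

The last assertion follows from (11): if $e_0$ is not a crossing, the agents use $F$ in every episode until the first crossing.

**Step 3: Charge crossings to noisy near ties.** Let $m_0$ be the least power of two that is at least $4q|V|^2+ND$. For the initial episodes with $m_e<m_0$, apply Step 2 to a vertex $y$ attaining $m_e$ in the last of them. At most $m_0$ good blocks have opened by then. So these episodes contain $\lesssim1+q+X$ crossings.

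For each power of two $m\in[m_0,NT]$, let *phase $m$* consist of the episodes with $m\le m_e<2m$. Put $h=(L+1)C_1/m$. Call episode $e$ *$m$-critical* if it is live, $m_e\ge m$, $|Z_e|\le h$, and $Z_{e+1}$ has standard deviation at least $1/(6m)$ given $w$ and the past.

Apply Step 2 to a vertex $y$ attaining $m_e$ in the last episode of the phase. Consider the good blocks that contain a crossing of the phase. All but at most one have both $e_0-1$ and $e_0$ in the phase. For each of those, $Z$ vanishes or changes sign within $L+1$ regular episodes of $e_0$. So (10) gives $|Z_{e_0}|\le h$.

Episode $e_0$ probes $y$. By (3) and (8), the coefficient of that probe's noise in $Z_{e_0+1}$ has absolute value
$$\Big|\sum_va(v)\kappa_{e_0}(y,v)\Big|\ge\frac{1-|V|\sqrt{q/m}}{n_{e_0}(y)}\ge\frac{1/2}{2m+ND}\ge\frac1{6m}.$$
Thus $e_0$ is $m$-critical. If $Y_m$ is the number of $m$-critical episodes, phase $m$ contains $\lesssim1+q+X+Y_m$ crossings.

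**Step 4: Count the critical episodes.** Let $\phi$ be convex, with $\phi'(z)$ equal to $z/(2h)$ clipped to $[-1,1]$. Put
$$b_e=\phi(Z_{e+1})-\phi(Z_e)-\phi'(Z_e)(Z_{e+1}-Z_e)\ge0 .$$
Sum over the interval of episodes $e\le\tau$ with $m_e\ge m$. The differences of $\phi$ telescope, and $\phi$ is 1-Lipschitz. So
$$\sum b_e\le\Big|\sum(Z_{e+1}-Z_e)\Big|+\Big|\sum\phi'(Z_e)(Z_{e+1}-Z_e)\Big|.$$
Lemma 5 with $\epsilon=|V|/\sqrt m$ bounds both terms. It gives $\mathbb E_w\sum b_e\lesssim m^{-1/2}$.

Given $w$, whether $e$ is critical is known at its start, and $Z_{e+1}$ is then conditionally Gaussian. So a critical episode has $|Z_{e+1}-Z_e|\ge1/(12m)$ with conditional probability at least $1/2$. Since $\phi''=1/(2h)$ on $[-2h,2h]$, this forces $b_e\ge1/(576hm^2)$. At most one live episode comes after $\tau$. Therefore
$$\mathbb E_wY_m\le2+1152\,hm^2\,\mathbb E_w\sum b_e\lesssim\sqrt m .$$

By (1), an $m$-critical episode can exist only if $\Delta\le h+2\beta|V|/\sqrt m$, which implies $\sqrt m\lesssim1/\Delta$. Summing over the $O(\log 2NT)$ phases and using (9) proves Lemma 6. ∎

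**Proof of Theorem 1.** Integrating the tails in Lemma 7 gives
$$\mathbb E\min\{\sqrt T,\Delta^{-1}\}\le1+H\sqrt q\log T,\qquad\mathbb E\min\{T,\Delta_3^{-2}\}\le1+H^2q\log T.$$
Substitute these into Lemma 6, and use $\sqrt q\le1+q$. ∎

### C. Proof of Theorem 3 and Corollary 4

At most $T$ probes are made, so
$$\kappa_e=\kappa^{1/2}\big(I+\kappa^{1/2}\operatorname{diag}(n_e)\kappa^{1/2}\big)^{-1}\kappa^{1/2}\succeq\frac{\kappa}{1+\bar\kappa T}\qquad(e\le M). \tag{12}$$
In particular $\sigma_e\ge\epsilon_0$. Put $\chi_e=\kappa_e(x_e,x_e)-\kappa_e(x_e,x_{e+1})$ and $w^*=\max_vw(v)$.

**Step 1: A potential at each scale.** Fix $\epsilon>0$, and let
$$W_e=\{v:\sigma_{e-1}(v)\le\epsilon\},\qquad\Phi_e=\max\Big\{w^*,\ \max_{v\in W_e}u_e(v)\Big\}.$$
Let $c_e$ be the indicator of a vertex of $W_e$ attaining $\Phi_e$, taking $x_e$ when possible. Set $c_e=0$ if there is no such vertex. Since $W_e\subseteq W_{e+1}$,
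$$g_e:=\Phi_{e+1}-\Phi_e-\langle c_e,u_{e+1}-u_e\rangle\ge0.$$
Whenever (1) holds, $w^*\le\Phi_e\le w^*+2\beta\epsilon$. Telescoping and Lemma 5 give
$$\mathbb E_w\sum_{e\le\tau}g_e\le9\beta(1+\gamma)\epsilon. \tag{13}$$

Let $e$ be live with $x_e\in W_e$. Then $g_e=\Phi_{e+1}-u_{e+1}(x_e)$. Condition on the past and on all noise in the episode except the noise $\xi$ of its last probe, which is at $x_e$. The set $W_{e+1}$ does not depend on $\xi$. By (3), $u_{e+1}(v)$ is affine in $\xi$ with slope $\kappa_e(v,x_e)$. Thus $g_e$ is a nonnegative, convex, piecewise linear function of $\xi$.

Apply Lemma 8 to $G=\min\{g_e,5\beta\epsilon\}$, and split at $|\xi|=\sqrt{2\ell}$. This gives
$$\mathbb E_\xi|G'|\le\sqrt{2\ell}\;\mathbb E_\xi G+5\beta\epsilon/T. \tag{14}$$

Suppose in addition that $e\le\tau$ and $x_{e+1}\in W_{e+1}$. Then $\Phi_{e+1}=u_{e+1}(x_{e+1})$. Also $u_{e+1}(x_e)\ge w(x_e)\ge w^*-2\beta\epsilon$, so $g_e\le4\beta\epsilon$. Hence $|G'|=|\chi_e|$ almost surely on this event. Sum (14) over the live episodes with $x_e\in W_e$. Use (13) for $e\le\tau$, and $G\le5\beta\epsilon$ for $e=\tau+1$. We get
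$$\mathbb E_w\sum_{e\le\tau}\mathbf 1\{x_e\in W_e,\ x_{e+1}\in W_{e+1}\}\,|\chi_e|\le C\sqrt\ell\,\beta(1+\gamma)\epsilon. \tag{15}$$

**Step 2: Sum over scales.** At most $2\gamma$ episodes have $I_e>1/2$, and always $|\chi_e|\le2\rho_e^2$. For any other episode, choose $\epsilon=2^j\epsilon_0$ with $j\ge1$ and $2\rho_e\le\epsilon<4\rho_e$. By (5), the episode is counted in (15) at this scale. Multiply (15) by $16/\epsilon^2$ and sum over $j$:
$$\mathbb E_w\sum_{e\le\tau}\frac{|\chi_e|}{\rho_e^2}\le C\sqrt\ell\,\beta(1+\gamma)/\epsilon_0. \tag{16}$$

**Step 3: From covariances to distances.** A jump can have $\chi_e=0$, but then it goes to a vertex of larger variance, and this cannot continue indefinitely. Put $z_e=\log(\sigma_e(x_{e+1})/\sigma_e(x_e))$, so that $|z_e|\le\ell-1$. We have
$$\frac{d_e(x_e,x_{e+1})^2}{\rho_e^2}=\frac{2\chi_e+\sigma_e^2(x_{e+1})-\sigma_e^2(x_e)}{\rho_e^2}\le\frac{2|\chi_e|}{\rho_e^2}+2z_e^+.$$
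If $z_e<0$, Cauchy–Schwarz gives $\chi_e/\rho_e^2\ge1-\exp(z_e)\ge|z_e|/\ell$. By (5),
$$\sum_{e\le\tau}z_e=\log\frac{\sigma_\tau(x_{\tau+1})}{\sigma_0(x_1)}+\sum_{e\le\tau}\log\frac{\sigma_{e-1}(x_e)}{\sigma_e(x_e)}\le\ell+\gamma .$$
Hence $\sum z_e^+\le\ell+\gamma+\ell\sum|\chi_e|/\rho_e^2$. Together with (16), this proves Theorem 3. ∎

**Proof of Corollary 4.** (a) By (12), $d_0\le\sqrt{1+\bar\kappa T}\,d_e$. By (6), $\sum_{e\le M}\rho_e^2\le4(1+\bar\kappa)(1+\gamma)$. Apply Cauchy–Schwarz and Theorem 3.

(b) Combine Theorem 3 with Lemma 9.

(c) Put $t_e=|x_e-x_{e-1}|$ and $o_e=2\beta\sigma_{e-1}(x_e)$. On $\mathcal E$, a stationary episode costs at most $o_e$. A moving episode has at most $Dt_e$ steps, all within distance $t_e$ of $x_e$, so it costs at most $Dt_e(o_e+\Lambda t_e)$. By (6), $\sum_{e\le M+1}o_e^2\le8\beta^2(1+\bar\kappa)(1+\gamma)$. Now use part (b), Cauchy–Schwarz, and $\gamma=O((\log T)^{d+1})$ (Srinivas et al., 2010, Theorem 5). ∎

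### D. Auxiliaries

**Proof of Lemma 7.** *Exact oracle.* The best two covered sets differ at some vertex $v$. Given the other coordinates of $w$, the best set containing $v$ and the best set avoiding $v$ have values within $\epsilon$ only if $w(v)$ lies in an interval of length $2\epsilon$. The conditional variance of $w(v)$ is at least $\lambda$. A union bound over $v$ gives the first claim.

Three distinct sets have three distinct membership patterns on some pair of vertices $v,v'$. Fix the other coordinates. The best set with pattern $(i,j)\in\{0,1\}^2$ has value $c_{ij}+iw(v)+jw(v')$ for a constant $c_{ij}$. Among any three patterns, two differ only in $i$ and two differ only in $j$. So if all three values are within $\epsilon$, then $(w(v),w(v'))$ lies in one of four squares of side $2\epsilon$. Its conditional density is at most $1/(2\pi\lambda)$. A union bound over pairs gives the second claim.

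*Greedy oracle.* There are at most $H$ contrasts, and each $\langle a,w\rangle$ has variance at least $\lambda$. This gives the first claim.

If three outputs have gaps at most $\epsilon$, their three separating contrasts all satisfy $|\langle a,w\rangle|\le\epsilon$. By lexicographic tie-breaking, no $\mathcal C(x)$ contains both $a$ and $-a$. Three outputs cannot take pairwise opposite signs of one contrast, so two of the separating contrasts are linearly independent. Being integer vectors, they have Gram determinant at least one. Their inner products with $w$ therefore have joint density at most $1/(2\pi\lambda)$. A union bound over pairs of contrasts finishes the proof. ∎

**Lemma 8.** *Let $g\ge0$ be convex on $\mathbb R$ with finitely many linear pieces. Let $G=\min\{g,c\}$ with $c>0$, and let $\xi\sim\mathcal N(0,1)$. Then $\mathbb E|G'(\xi)|\le\mathbb E[|\xi|G(\xi)]$.*

*Proof.* Let $t$ minimize $g$, and let $\varphi$ be the normal density. Then $G$ is nonincreasing to the left of $t$ and nondecreasing to the right. Integrating by parts on each side gives
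$$\mathbb E|G'(\xi)|=\mathbb E[\operatorname{sgn}(\xi-t)\,\xi\,G(\xi)]-2G(t)\varphi(t).\qquad∎$$

**Lemma 9.** *For a squared exponential or Matérn kernel on $[0,1]^d$, after any $T$ or fewer probes,*
$$d_e(x,y)\ge c\,\ell^{-1/2}\,|x-y|\,\sigma_e(x),$$
*where $c>0$ depends only on $d$ and the kernel.*

*Proof.* Let $\mathcal H$ be the reproducing kernel Hilbert space on $\mathbb R^d$. Put $\|f\|_*^2=\|f\|_{\mathcal H}^2+\sum_pf(p)^2$, summing over the probes. The reproducing kernel of this norm is $\kappa_e$. So some $f$ has $\|f\|_*=1$ and $f(x)=\sigma_e(x)$, and every $g$ satisfies
$$g(x)-g(y)\le d_e(x,y)\|g\|_*.$$
Choose coordinates with $y=0$ and $x$ on the positive first axis.

For a Matérn kernel of smoothness $\nu$, $\mathcal H$ is the Sobolev space $H^{\nu+d/2}$ with an equivalent norm (see Kanagawa et al., 2018). Let $g=\psi z_1f$, where $\psi$ is a fixed smooth cutoff equal to one on the ball of radius $\sqrt d$. Multiplication by $\psi z_1$ is bounded on $\mathcal H$, so $\|g\|_*\le C$. Also $g(x)-g(y)=|x-y|\sigma_e(x)$, which proves the claim.

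For the squared exponential kernel, rescale so that $\kappa(z,z')=\bar\kappa\exp(-|z-z'|^2/2)$, and let $b$ be the diameter of the domain. The functions
$$\phi_\alpha(z)=\sqrt{\bar\kappa}\,\exp(-|z|^2/2)\,z^\alpha/\sqrt{\alpha!},\qquad\alpha\in\mathbb Z_{\ge0}^d,$$
form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). Multiplication by $z_1$ sends $\phi_\alpha$ to $\sqrt{\alpha_1+1}\,\phi_{\alpha+(1,0,\dots,0)}$.

Let $f_n$ keep the terms of $f$ with $\alpha_1<n$, where $n=\lceil2b^2+\log(4+4\bar\kappa T)\rceil$. By Cauchy–Schwarz and a Chernoff bound, on the domain,
$$|f(z)-f_n(z)|^2\le\bar\kappa\Pr\big(\mathrm{Poisson}(z_1^2)\ge n\big)\le\bar\kappa\exp(2b^2-n)\le\epsilon_0^2/4 .$$
Since $\sigma_e(x)\ge\epsilon_0$ and $T\epsilon_0^2\le1$, we get $f_n(x)\ge\sigma_e(x)/2$ and $\sum_pf_n(p)^2\le9/4$. So $g=z_1f_n$ has $\|g\|_*^2\le n+9b^2/4\le C\ell$, and $g(x)-g(y)\ge|x-y|\sigma_e(x)/2$. ∎
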